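# The Storage–Time Tradeoff for Near-Optimal Metric Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric differential privacy (mDP) protects a point of a metric space, such as a word or a location, by releasing a random nearby point. On an $n$-point space, the mechanism with the least worst-case expected distance solves a linear program (LP) and is a table of $n^2$ numbers. We ask what resources a mechanism needs in order to come close to this optimum, when it may read a public table and query distances. Call an $\epsilon$-private mechanism $(c,K)$-optimal if its loss is at most $K$ times the optimal loss at budget $\epsilon/c$.

For all constants $c,K>1$ and every $r\ge1$, we convert the LP solution into a $(c,K)$-optimal mechanism with a table of $\tilde O(nr)$ words and expected release time $\tilde O(1+n/r^c)$. When $cK<2$, we prove that this whole curve is optimal in the worst case, up to polylogarithmic factors. A different law holds for larger loss. For small $\sigma>0$ and a sufficiently large constant $K(c,\sigma)$, the best release time with tables of size $n^{1+\sigma}$ is $n^{1-2\sqrt{c\sigma}+\Theta(\sigma)}$. For $c>2$, given only an upper bound $\Lambda$ on the optimal loss at budget $\epsilon/c$, we achieve loss $O(\Lambda)$ in expected time $\tilde O(n)$ with no table and no LP. Finally, near-linear tables force release time $n^{1-o(1)}$ on general metrics, but allow polylogarithmic time when the doubling dimension is bounded.

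## 1 INTRODUCTION

Differential privacy [Dwork et al., 2006] limits what an observer can learn about one person's data. Metric DP [Chatzikokolakis et al., 2013] ties this limit to a distance, so that nearby inputs are hard to tell apart while distant ones need not be. It is used to release locations [Andrés et al., 2013] and words [Feyisetan et al., 2020], whose domains can have millions of elements.

The optimal mDP mechanism is given by an LP with $n^2$ variables [Bordenabe et al., 2014]. At this scale it cannot be computed, and its solution would not fit on the device that must run it. The exponential mechanism [McSherry and Talwar, 2007] needs no table and only $n$ distance evaluations per release, but dense regions of the space can make its loss far from optimal. Imola et al. [2022] proposed mechanisms between these extremes, with $r$ free entries per point, and evaluated their utility experimentally. They asked how utility and scalability should be balanced, and whether geometry helps.

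We study these questions with two measures of scalability: the size of the table that describes a mechanism, and the time for one release. A mechanism is *$(c,K)$-optimal* if it is $\epsilon$-private and its loss is at most $K$ times the best loss at budget $\epsilon/c$. Here $c$ and $K$ are constants. Our contributions are the following.

(a) **A tight tradeoff near the optimum.** For $c,K>1$, every metric space has a $(c,K)$-optimal mechanism with $\tilde O(r)$ words per point and expected release time $\tilde O(1+n/r^c)$ (Section 3.2). For $cK<2$ we prove a matching lower bound on distance queries, which holds for arbitrary tables and unlimited computation (Section 4). Extra privacy budget therefore enters the tradeoff as an exponent.

(b) **A square-root law for constant-factor loss.** For small $\sigma>0$ and $K\ge K(c,\sigma)$, the optimal release time with tables of size $n^{1+\sigma}$ has exponent $1-2\sqrt{c\sigma}+\Theta(\sigma)$ (Sections 3.3 and 4). The exponent in (a) is $1-c\sigma$. Thus for $c<2$, giving up a constant factor in loss gains a polynomial factor in time.

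(c) **A mechanism without preprocessing.** For $c>2$ we give a mechanism that takes a target loss $\Lambda$ and nothing else (Section 3.4). It is always $\epsilon$-private. If any mechanism achieves loss $\Lambda$ at budget $\epsilon/c$, ours achieves $O(\Lambda)$ in expected time $\tilde O(n)$. Up to logarithmic factors, this is the cost of the exponential mechanism.

(d) **Geometry helps.** For all $c,K>1$, near-linear tables force $n^{1-o(1)}$ distance queries per release on general metrics. In bounded doubling dimension, which includes planar coordinates, they allow polylogarithmic time (Corollaries 1 and 2).

The tables in (a), (b) and (d) are built from a solution of the LP, and we do not speed up that one-time step. Only (c) avoids it.

**Related Work in Metric DP.** Bordenabe et al. [2014] use spanners to reduce the number of LP constraints, but keep $n^2$ variables. Later work reduces the optimization through representative points or interpolation [Liu and Qiu, 2025, 2026, Qiu, 2026]. Carvalho et al. [2021] truncate the exponential mechanism and store a list of neighbors for each word. Boedihardjo et al. [2024] analyze the exponential mechanism on a net. Their bounds show that it is $(6,O(1))$-optimal on connected spaces, with an additive $O(1/\epsilon)$ in general, and they do not consider computation. We know of no earlier lower bound relating the storage and the release time of mDP mechanisms.

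**Related Work in Sampling and Data Structures.** Our resampling step adapts the Poisson private representation of Liu et al. [2024], which compresses the message of a mechanism and multiplies its budget by a factor above 2. We avoid the factor 2 by making the normalizer nearly constant. Handling large probabilities directly and small ones lazily follows Mussmann et al. [2017]; see Haris et al. [2026] for a use in privacy. We also use ball growing [Awerbuch and Peleg, 1990], landmarks [Thorup and Zwick, 2005], successive sampling [Mettu and Plaxton, 2004] and local computation [Rubinfeld et al., 2011]. Krauthgamer and Lee [2005] study nearest neighbor search with distance queries. Guessing the table and then solving many instances at once is a known way to prove lower bounds against preprocessing [Aaronson, 2005].

## 2 TECHNICAL PRELIMINARIES

Let $(\mathcal W,d)$ be a metric space with $n\ge3$ points and smallest nonzero distance $d_{\min}$. We write $B(x,t)$ for the closed ball of radius $t$, and $d(x,S)=\min_{u\in S}d(x,u)$. The notation $\tilde O$ hides powers of $\log n$. These powers and all hidden constants may depend on the parameters declared fixed.

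### 2.1 PRIVACY AND LOSS

**Definition 1.** A mechanism with transition probabilities $M_{xy}$, for $x,y\in\mathcal W$, is *$\epsilon$-private* if $M_{xy}\le e^{\epsilon d(x,x')}M_{x'y}$ for all $x,x',y$. Its *loss* is $\max_x\sum_yM_{xy}d(x,y)$. The least loss of an $\epsilon$-private mechanism is $\mathrm{OPT}(\epsilon)$.

Call a positive function $G$ on $\mathcal W$ *$b$-smooth* if $\ln G$ is $b$-Lipschitz. Such a function satisfies

$$|G(x)-G(x')|\le b\,d(x,x')\max\{G(x),G(x')\}.\tag{1}$$

Sums, maxima and minima of $b$-smooth functions are $b$-smooth. If every $G_j$ is $b$-smooth and $Z=\sum_jG_j$ is $b'$-smooth, then returning a point $y_j$ with probability $G_j(x)/Z(x)$ is $(b+b')$-private.

In all upper bounds we rescale distances so that $\epsilon=c$, and we write $L=\mathrm{OPT}(1)$ for the benchmark. The following lemma collects standard packing arguments, similar to those of Imola et al. [2022] and Boedihardjo et al. [2024]. All omitted proofs are in Appendix A.

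**Lemma 1.** *(a) $\mathcal W$ can be partitioned into cells $C$ of diameter at most $8L$ such that $\sum_Ce^{-d(x,C)}\le2e^{4L}$ for all $x$.*

*(b) If $L\le1/10$, then $\mathcal W$ can be partitioned into classes $C$ of diameter at most $4L$ with the following properties. Points $u,v$ in different classes satisfy $d(u,v)>1$ and $e^{-d(u,v)}\le2L$. For all $x$,*

$$\sum_{C\not\ni x}d(x,C)e^{-d(x,C)}\le2L.$$

### 2.2 MEASURING SCALABILITY

**Definition 2.** An *implementation* consists of a public *table*, which may depend on $(\mathcal W,d,\epsilon)$, and a *release algorithm*, which is the same for all spaces. The algorithm receives $n$, $\epsilon$ and the index of an input $x$. It may read the table, query distances and use fresh randomness. The implementation is *$(c,K)$-optimal* if, with the table fixed, the resulting mechanism is $\epsilon$-private and has loss at most $K\cdot\mathrm{OPT}(\epsilon/c)$. Its *release time* is the largest expected running time over inputs.

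Distance queries, real arithmetic, exponentials, logarithms and uniform random reals have unit cost. The table is a finite bit string. We measure it in words of $O(\log(n+1/(\epsilon d_{\min})))$ bits. As usual, privacy concerns the output and not the running time.

## 3 BALANCING STORAGE AND RELEASE TIME

Table 1 summarizes the mechanisms of this section.

| Mechanism | Guarantee | Table | Release time |
|---|---|---|---|
| Optimal LP | $c=K=1$ | $O(n^2)$ numbers | $\tilde O(1)$ |
| Exponential mechanism | not near-optimal | none | $O(n)$ |
| Imola et al. [2022] | empirical | $O(nr)$ numbers | $O(n)$ |
| Theorem 1 | $c,K>1$ | $\tilde O(nr)$ | $\tilde O(1+n/r^c)$ |
| Corollary 1 (doubling) | $c,K>1$ | $\tilde O(n)$ | $\tilde O(1)$ |
| Theorem 2 | $c>1$, $K=K(c,\sigma)$ | $\tilde O(n^{1+\sigma})$ | $n^{1-2\sqrt{c\sigma}+O(\sigma)}$ |
| Theorem 3 | $c>2$, loss $O(\Lambda)$ if $\Lambda\ge\mathrm{OPT}(\epsilon/c)$ | none | $\tilde O(n)$ |

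Table 1: Storage and release time of mDP mechanisms.

### 3.1 RESAMPLING THE OPTIMAL MECHANISM

We first put the optimal mechanism in a form whose small probabilities can be recomputed from the metric. A *column* $j$ has an output $y_j\in\mathcal W$, a nonempty set of *anchors* $A_j\subseteq\mathcal W$, and a weight $w_j(u)$ for each anchor. For a slope $a>1$ it defines the $a$-smooth function

$$F_j(x)=\max_{u\in A_j}w_j(u)e^{-a\,d(x,u)}.$$

Normalizing such functions can double the privacy budget. The next lemma provides columns for which it costs almost nothing.

**Lemma 2.** *For each $c>1$ there is a constant $C_0\ge10$ with the following property. Let $a\in[\frac{1+c}2,c]$ and $0<\delta\le1/C_0$. Put $k=\lceil C_0\delta^{-4}\ln n\rceil$ and $\theta=\delta^{a/(a-1)}$. Then there are finitely many columns such that:*

*(i) All weights lie in $[\theta,1]$, every $A_j$ lies in $B(y_j,L/\delta)$, and every point is an anchor of some column.*

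*(ii) For all $x$ and $\tau\in(0,1]$, at most $4k\tau^{-1/a}$ columns have $F_j(x)\ge\tau$.*

*(iii) Let $G_j\le F_j$ be any $c$-smooth functions with $G_j=F_j$ on $A_j$. Then $Z=\sum_jG_j$ is at least $k/2$ and is $C_0\delta$-smooth. For all $x$,*

$$\sum_jG_j(x)d(x,y_j)\le(1+C_0\delta+C_0\delta^{a-1})\,L\,Z(x).$$

**Rounding the Weights.** We round each weight down with relative error at most $\xi=\delta\min\{1,d_{\min}\}$. For our parameters it then fits in a word. Each $F_j$ remains $a$-smooth and is multiplied pointwise by a factor in $[1-\xi,1]$. The $G_j$ used below likewise keep their smoothness and change by such a factor. After rounding, therefore, $Z\ge1$ and $Z$ is $(C_0+2)\delta$-smooth. The loss grows by a factor of at most $1/(1-\delta)$.

### 3.2 THE TRADEOFF FOR NEAR-OPTIMAL LOSS

Fix a threshold $\tau$, and call column $j$ *near* $x$ if $F_j(x)>\tau$. On input $x$, give column $j$ exactly $t_j=\lceil F_j(x)/\tau\rceil$ tickets. A column that is not near $x$ thus has one ticket. The table holds all columns. For each $x$ it also holds the near columns, their ticket counts, and an anchor attaining each $F_j(x)$.

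> **Algorithm 1: TableRelease**
>
> **Data:** Input $x$ and the table for threshold $\tau$.
>
> 1. Draw a ticket uniformly, and let $j$ be its column.
> 2. Compute $F_j(x)$. Use the stored anchor if $j$ is near $x$, and scan $A_j$ otherwise.
> 3. With probability $F_j(x)/(\tau t_j)$ return $y_j$. Otherwise go to step 1.

A general probability vector can have about $1/\tau$ entries above $\tau$. Lemma 2(ii) improves this to about $\tau^{-1/c}$, which gives the exponent in the next theorem.

**Theorem 1.** *Fix $c,K>1$. For every $n$-point metric space, every $\epsilon>0$ and every $r\ge1$, there is a $(c,K)$-optimal implementation with a table of $\tilde O(nr)$ words and release time $\tilde O(1+n/r^c)$.*

In particular, $\tilde O(n^{1+1/c})$ words suffice for polylogarithmic time. Geometry reduces this further. A space has *doubling dimension* at most $\lambda$ if every ball is covered by $2^\lambda$ balls of half its radius.

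**Corollary 1.** *Fix $c,K>1$ and $\lambda$. Every space of doubling dimension at most $\lambda$ has a $(c,K)$-optimal implementation with $\tilde O(n)$ words and release time $\tilde O(1)$.*

### 3.3 FASTER RELEASE FOR CONSTANT-FACTOR LOSS

Algorithm 1 proposes the remaining columns uniformly. When $L$ is a small fraction of $\ln n$, each column can be treated as a single point, and one distance query can rule out a whole group of them. When $L$ is larger, a constant factor in loss lets us use a much simpler mechanism. The first case relies on the following data structure.

**Lemma 3.** *Let an $m$-point pseudometric space satisfy $|B(z,\rho)|\le\Gamma e^{\rho}$ for all $z$ and $\rho\ge0$. For any radius $\rho$, any $s\ge1$ and any integer $t\ge1$, there is a table of $O(ms)$ words with which every ball $B(z,\rho)$ can be listed in time*

$$\tilde O\big(m/s^t+s\Gamma^2e^{(t+2)\rho}\big).$$

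For $\rho=\alpha\ln n$ and $s=n^\sigma$, the lemma saves a factor of about $n^{\sigma/\alpha}$ over a linear scan. A point at that distance is needed with probability about $n^{-c\alpha}$. The worst radius minimizes $c\alpha+\sigma/\alpha$, which produces a square root.

**Theorem 2.** *For every $c>1$ there is a constant $C_c$ such that the following holds. For each fixed $\sigma\in(0,1)$ there is a constant $K(c,\sigma)$ for which every $n$-point metric space has, for every $\epsilon>0$, a $(c,K(c,\sigma))$-optimal implementation with $\tilde O(n^{1+\sigma})$ words and release time $\tilde O(n^{1-2\sqrt{c\sigma}+C_c\sigma})$.*

### 3.4 DISPENSING WITH THE LP

Imola et al. [2022] observed that weighting the outputs of the exponential mechanism can stop dense regions from attracting all the probability. They used an LP to choose the weights. We choose them by a random process that thins out dense regions and can be evaluated locally.

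> **Algorithm 2: ThinnedExpMech**
>
> **Data:** Input $x$, target loss $\Lambda$, and $\beta=c/2>1$.
>
> 1. Put $\rho=\max\{8\Lambda,1\}$, $R=\rho(1+\frac8{\beta-1})$ and $p=e^{-\beta R-8\rho}$. Let $\ell\ge0$ be the least integer with $pe^{-2\rho\ell}\le1/n$. Put $p_i=pe^{-2\rho(\ell-i)}$ and $U_0=\mathcal W$.
> 2. For $i=1,\dots,\ell$, let $P_i$ contain each point independently with probability $p_i$. Put $S_i=P_i\cap U_{i-1}$ and $U_i=\{v\in U_{i-1}:d(v,S_i)>\rho\}$.
> 3. Put $Y_v=e^{\beta R}$ on $S=\bigcup_iS_i$, $Y_v=1$ on $U_\ell$, and $Y_v=0$ elsewhere.
> 4. Return $v$ with probability proportional to $Y_ve^{-\beta d(x,v)}$.

Algorithm 2 specifies the output distribution. The proof shows how to sample from it exactly without computing all the weights.

**Theorem 3.** *Fix $c>2$. For every metric space and every $\Lambda>0$, Algorithm 2 is $\epsilon$-private. If $\Lambda\ge\mathrm{OPT}(\epsilon/c)$, then its loss is $O(\Lambda)$, and it can be run in expected time $\tilde O(n)$ with no table.*

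## 4 LOWER BOUNDS

An accurate private mechanism must sometimes answer on input $x$ as it would on a neighbor of $x$. Running it repeatedly therefore reveals the neighbors of $x$. If the table is too small to store them, the mechanism must be finding them through distance queries.

Call a graph $G$ on $v$ vertices *good* if it has maximum degree at most $D$ and at least $vD/8$ edges. Let $d_G$ be its shortest-path distance.

**Lemma 4.** *Fix an integer $h\ge2$. Let $v$ be sufficiently large and let $20\ln v\le D\le v$. Suppose an algorithm receives at most $vD/(32h)$ bits of advice about $G$ and makes at most $Q$ queries to $\min\{d_G,h\}$. Suppose that for every good $G$, with probability at least $1/4$, the queried pairs include at least half of the edges. Then $Q=\Omega(v^2/D^{h-2})$.*

**Theorem 4.** *Fix $c,K\ge1$. Let $n$ be sufficiently large and let $r\ge\ln n$. Suppose a release algorithm has the following property. For every $n$-point space and every $\epsilon$ with $\epsilon d_{\min}\ge1/2$, some table of at most $nr$ bits makes it $(c,K)$-optimal with at most $T$ expected distance queries on each input.*

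*(a) If $cK<2$, then $T+1=\Omega(n/r^c)$.*

*(b) For every fixed integer $h\ge2$ with $r\le n^{1/h}$, we have $T+1=\Omega(n^{1-c/h}/r^{h-2})$.*

On these instances a word has $O(\log n)$ bits, so part (a) matches Theorem 1 up to polylogarithmic factors.

To compare all the bounds, let $\psi(c,K,\sigma)$ be the optimal time exponent. It is the infimum of all $\psi\ge0$ such that one release algorithm is $(c,K)$-optimal for all spaces and all $\epsilon$, with tables of $n^{1+\sigma+o(1)}$ words and release time $O(n^\psi)$.

**Corollary 2.** *Let $c,K>1$.*

*(a) If $cK<2$, then $\psi(c,K,\sigma)=\max\{0,1-c\sigma\}$ for all $\sigma\ge0$.*

*(b) If $0<\sigma\le1/(4c)$ and $K\ge K(c,\sigma)$, then*

$$1-2\sqrt{c\sigma}+\sigma\le\psi(c,K,\sigma)\le1-2\sqrt{c\sigma}+C_c\sigma.$$

*(c) $\psi(c,K,0)=1$.*

*Proof.* The upper bounds are Theorems 1 and 2. The lower bound in (a) is Theorem 4(a). For (b), use Theorem 4(b) with $h=\lceil\sqrt{c/\sigma}\,\rceil$. Then $h\sigma<1$, $c/h\le\sqrt{c\sigma}$ and $(h-2)\sigma\le\sqrt{c\sigma}-\sigma$. For (c), take $h$ arbitrarily large. ∎

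## 5 CONCLUSION

We determined how storage and release time trade off for mDP mechanisms close to the optimum, in the range $c,K>1$ with $cK<2$. For sufficiently large constant loss we found the leading term of the tradeoff at small $\sigma$. We also showed that an achievable target loss can be met up to a constant factor in near-linear time with no LP, at any fixed multiple above 2 of the budget.

The exact exponent for $cK\ge2$ remains open in general. So does the tradeoff for high-dimensional Euclidean embeddings, since our lower bounds use general metrics. We have not optimized constants or logarithmic factors, which grow as $c$ approaches 1 (or 2, in Theorem 3), and we report no experiments.

## A OMITTED PROOFS

In A.1 and A.2, $M$ is a 1-private mechanism with loss $L$.

### A.1 Proof of Lemma 1

(a) Let $N$ be a maximal set with pairwise distances greater than $4L$. Form cells by assigning each point to a point of $N$ within distance $4L$. The balls $B(s,2L)$ for $s\in N$ are disjoint. By Markov's inequality, $M(s)\in B(s,2L)$ with probability at least $1/2$. Privacy then gives $1\ge\frac12\sum_{s\in N}e^{-d(x,s)}$. The claim follows because the cell $C$ of $s$ has $d(x,C)\ge d(x,s)-4L$.

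(b) For $t=d(u,v)$, the triangle inequality and privacy give

$$t\le\mathbb E\,d(u,M(u))+\mathbb E\,d(v,M(u))\le(1+e^t)L.$$

Hence $t\le1$ implies $t\le4L$, and $t>1$ implies $e^{-t}\le2L$. As $8L<1$, being within distance 1 is an equivalence relation, and we take its classes. For $u\in C$, Markov's inequality gives $\Pr[M(u)\in C]\ge1-L$. So $\Pr[M(x)\in C]\ge(1-L)e^{-d(x,C)}$ for all $x$. The loss at $x$ is therefore at least $(1-L)\sum_{C\not\ni x}d(x,C)e^{-d(x,C)}$, and it is at most $L$. ∎

### A.2 Proof of Lemma 2

Hidden constants depend only on $c$, and $C_0$ is chosen large compared with them.

**Case 1: $L\ge\delta$.** Discard the outputs that $M$ never uses. Draw a Poisson process of atoms $j=(y_j,s_j)$, where $y_j$ is an output and $s_j>0$. Its intensity $\mu$ is $k(a-1)/a$ times the product of counting and Lebesgue measure. Define the $a$-smooth functions

$$f_j(x)=\min\{1,(M_{xy_j}/s_j)^a\}.$$

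Since $\int_0^\infty\min\{1,(q/s)^a\}\,ds=qa/(a-1)$, every function $\phi$ of the output satisfies

$$\int f_j(x)\phi(y_j)\,d\mu(j)=k\,\mathbb E\,\phi(M(x)).\tag{2}$$

Let $A_j=\{u:f_j(u)\ge\theta,\ d(u,y_j)\le L/\delta\}$ and $w_j(u)=f_j(u)$. The columns are the atoms with $A_j\ne\emptyset$. For other atoms put $F_j=G_j=0$. Smoothness of $f_j$ gives $F_j\le f_j$, with equality on $A_j$.

We use Bernstein's inequality for Poisson processes. If $H$ is integrable, $|H|\le b$ and $\int H^2d\mu\le V$, then

$$\Pr\Big[\Big|\sum_jH(j)-\int H\,d\mu\Big|>z\Big]\le2\exp\Big(-\frac{z^2}{2V+2bz/3}\Big).$$

In particular, if $|H|\le b$ and $\int|H|\,d\mu\le2bk$, then the deviation is at most $\delta^2bk$ except with probability $2e^{-\delta^4k/5}$. We apply this to four families of functions.

First, $H(j)=f_j(x)$ gives

$$\Big|\sum_jf_j(x)-k\Big|\le\delta^2k.\tag{3}$$

Second, take $H(j)=f_j(x)\mathbf 1[x\notin A_j]$. Atoms with $f_j(x)<\theta$ contribute $k\theta^{1-1/a}/a\le\delta k$ to its integral. Atoms with $d(x,y_j)>L/\delta$ contribute at most $\delta k$, by (2) and Markov's inequality. Hence

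$$\sum_{j:\,x\notin A_j}f_j(x)\le3\delta k.\tag{4}$$

Third, $H(j)=f_j(x)-f_j(x')$ has integral zero. By (1) and (2) we may take $b=a\,d(x,x')$, so

$$\Big|\sum_jf_j(x)-\sum_jf_j(x')\Big|\le a\delta^2k\,d(x,x').\tag{5}$$

Fourth, take $H(j)=F_j(x)d(x,y_j)$. We have $F_j(x)\le\min\{1,e^{-(d(x,y_j)-L/\delta)}\}$, so $H\le L/\delta+1$. Its integral is at most $kL$ by (2). Using $\delta\le L$,

$$\sum_jF_j(x)d(x,y_j)\le kL+\delta^2k(L/\delta+1)\le(1+2\delta)kL.\tag{6}$$

Finally, for an integer $i\ge0$, the number of atoms with $f_j(x)\ge2^{-ai}$ is Poisson with mean at most $2^ik$. It exceeds $2^{i+1}k$ with probability at most $e^{-2^ik/3}$.

By a union bound, some outcome satisfies all these estimates for all $x$, $x'$ and $i$. Fix one. The last estimate gives (ii). By (3) and (4) every point is an anchor, so (i) holds.

For (iii), we have $G_j\le f_j$ with equality on $A_j$. So (3) and (4) give

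$$(1-4\delta)k\le Z\le(1+\delta)k.\tag{7}$$

Together with (6), this proves the loss bound. It also gives the smoothness condition on $Z$ for pairs with $d(x,x')>1$.

Now let $d(x,x')\le1$ and put $E_j=f_j-G_j$. By (1),

$$|E_j(x)-E_j(x')|\le2c\,d(x,x')\max\{f_j(x),f_j(x')\}.$$

The left side is zero if both points are anchors of $j$. Otherwise some $u\in\{x,x'\}$ is not an anchor, and the maximum is at most $e^cf_j(u)$. By (4), the left sides sum to at most $12ce^c\delta k\,d(x,x')$. Adding (5) gives $|Z(x)-Z(x')|=O(\delta k)\,d(x,x')$. By (7), $Z$ is $O(\delta)$-smooth.

**Case 2: $L<\delta$.** Use the classes of Lemma 1(b). For each class $C$ fix $u\in C$, and let $\nu_C$ be the law of $M(u)$ conditioned on lying in $C$. For $x\in C$, privacy gives

$$\mathbb E_{y\sim\nu_C}d(x,y)\le\frac{e^{4L}L}{1-L}=(1+O(\delta))L.$$

These distances lie in $[0,4L]$. By Hoeffding's inequality and a union bound, there are $k$ points of $C$, with repetition, whose average distance from every $x\in C$ is at most $(1+O(\delta))L$. Make each of them the output of a column with anchor set $C$ and all weights 1.

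Then (i) holds, and these columns have $F_j(x)=e^{-a\,d(x,C)}$. By Lemma 1(b), at most $1+2L\tau^{-1/a}$ classes have $e^{-a\,d(x,C)}\ge\tau$. This gives (ii).

For (iii), the $k$ columns of the class of $x$ have $G_j(x)=1$. Put $\omega=(2L)^a\le2\delta$. By Lemma 1(b), the remaining columns satisfy

$$\sum_jG_j(x)\le\sum_jG_j(x)d(x,A_j)\le k(2L)^{a-1}\cdot2L=k\omega.$$

So $k\le Z\le(1+\omega)k$, which gives smoothness between classes. Within a class, (1) gives $|Z(x)-Z(x')|\le2ck\omega\,d(x,x')$. The remaining columns also have $d(x,y_j)\le2d(x,A_j)$, so they add at most $2\omega=O(\delta^{a-1})L$ to the loss. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

We may assume $r^c\le n$. Apply Lemma 2 with $\delta=\delta_0/\ln n$, $a=c-(C_0+2)\delta$ and $G_j=F_j$, where $\delta_0=\delta_0(c,K)$ is small. After rounding, the normalized mechanism is $c$-private and has loss at most $KL$.

Both $k$ and $1/\theta$ are $\tilde O(1)$. By (ii) with threshold $\theta$, each point is an anchor of $\tilde O(1)$ columns. So the number $m$ of columns satisfies $m\le\sum_j|A_j|=\tilde O(n)$.

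Take $\tau=r^{-c}$. By (ii), each $x$ has at most $4kr^{c/a}$ near columns. This is $\tilde O(r)$, because $c/a=1+O(1/\ln n)$. The table therefore has $\tilde O(nr)$ words. With sorted lists and prefix sums, drawing a ticket and testing whether a column is near take $\tilde O(1)$ time.

Algorithm 1 is rejection sampling, so it selects $j$ with probability exactly $F_j(x)/Z(x)$. It proposes $j$ an expected $\tau t_j/Z(x)$ times. Since $\sum_j\tau t_j\le Z(x)+\tau m$ and $Z\ge1$, the expected number of rounds is at most $1+\tau m$. Only columns with $t_j=1$ are scanned, at a total expected cost of $O(\tau\sum_j|A_j|)=\tilde O(\tau n)$. This proves Theorem 1.

For Corollary 1 take $\tau=1/n$. A column near $x$ has an anchor in $B(x,\ln n)$. This ball is covered by $(2\ln n)^\lambda$ balls $B(z,1)$. A column with an anchor in $B(z,1)$ has $F_j(z)\ge\theta e^{-a}/2$, so by (ii) there are $\tilde O(1)$ of them. Thus each $x$ has $\tilde O(1)$ near columns. ∎

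### A.4 Proof of Lemma 3

Let $U$ initially be the whole space. Repeat the following step while some $v\in U$ and some integer $0\le i<t$ satisfy

$$|U\cap B(v,(i+1)\rho)|\le s\,|U\cap B(v,i\rho)|.$$

Store the larger set as a *list*, give each of its members a pointer to it, and delete the smaller set from $U$. The lists have total length at most $sm$.

At the end, every $v\in U$ has $|U\cap B(v,t\rho)|>s^t$. By random sampling, some set of $\tilde O(m/s^t)$ *landmarks* meets all these balls. Put each $v\in U$ in the *group* of a landmark within distance $t\rho$.

On query $z$, compute the distance from $z$ to every landmark. Scan the groups whose landmark is within $(t+1)\rho$, and all lists containing $z$. Report the scanned points that lie within $\rho$ of $z$, without duplicates.

This finds every $y\in B(z,\rho)$. If $y$ or $z$ was deleted, both belong to the list stored at the first such deletion. Otherwise $y$ is in a group, and its landmark is within $(t+1)\rho$ of $z$.

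It remains to bound the scanning cost. Each list is scanned by at most $\Gamma e^{t\rho}$ query points, and each group by at most $\Gamma e^{(t+1)\rho}$. Summed over all $z$, the number of scanned points is thus at most $2sm\Gamma e^{(t+1)\rho}$. So at most $m/(\Gamma e^\rho)$ query points scan more than $2s\Gamma^2e^{(t+2)\rho}$ points. For these we store $B(z,\rho)$ explicitly, which takes $O(m)$ words in total. ∎

### A.5 Proof of Theorem 2

We may assume that $\sigma$ is below a small constant depending on $c$. For larger $\sigma$, the claim follows from Theorem 1 by enlarging $C_c$. In exponents, $O(\sigma)$ hides constants depending only on $c$. Let $\zeta=\zeta(c,\sigma)>0$ be a small constant, chosen below.

**Large loss.** Suppose $L>\zeta\ln n$. Apply Theorem 1 with budget factor $1/\sigma$, loss factor 2 and $r=n^\sigma$. The release time is $\tilde O(1)$ and the loss is at most $2\,\mathrm{OPT}(c\sigma)$. At budget $c\sigma$, the exponential mechanism exceeds distance $t$ with probability at most $ne^{-c\sigma t/2}$. So $\mathrm{OPT}(c\sigma)=O(\ln n)=O(L)$, as required.

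**Reduction to points.** From now on $L\le\zeta\ln n$. Apply Lemma 2 with $a=c-2\sigma$ and $\delta=\sigma/(C_0+2)$. Put $b=c-\sigma$, $R=\lceil L/\delta\rceil$ and

$$G_j(x)=\min\{F_j(x),\,e^{-b(d(x,y_j)-R)}\}.$$

This function is $b$-smooth and equals $F_j$ on $A_j$. After rounding, the normalized mechanism is $c$-private and has loss $O(L)$. It remains to sample from it.

By (i), $F_j(x)\ge(\theta/2)e^{-a(d(x,y_j)+R)}$. This has two consequences.

- By (ii), at most $\Gamma e^t$ columns have $d(x,y_j)\le t$, where $\Gamma=\tilde O(e^R)$.
- If $d(x,y_j)>R':=((a+b)R+\ln(2/\theta))/\sigma$, then $G_j(x)$ equals the second term of the minimum.

Choose $\zeta$ so that $\Gamma e^{R'}$ and $e^{2bR}$ are $\tilde O(n^\sigma)$. For each $x$ and each $j$ with $d(x,y_j)\le R'$, store an anchor attaining $F_j(x)$. This takes $\tilde O(n^{1+\sigma})$ words, and now any $G_j(x)$ can be evaluated in time $\tilde O(1)$.

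Regard the $m=\tilde O(n)$ columns as a pseudometric space with $d(j,j')=d(y_j,y_{j'})$. All balls below are in this space, which satisfies the hypothesis of Lemma 3. For each $x$, store a column $z$ that has $x$ as an anchor. Then $G_j(x)\le e^{2bR}e^{-b\,d(z,j)}$ for all $j$.

**The sampler.** Put $g=2\sqrt{c\sigma}$ and $I=\lfloor(g/c)\ln n\rfloor$. Define

$$u_j=e^{-bI}+\sum_{i=1}^Ie^{-b(i-1)}\mathbf 1[d(z,j)\le i].$$

Then $u_j\ge e^{-b\,d(z,j)}$. Propose $j$ with probability proportional to $u_j$, and accept it with probability $G_j(x)/(e^{2bR}u_j)$.

The proposal is a mixture of the uniform distributions on all columns and on the balls $B(z,i)$. We store the sizes of these balls, and we sample from a ball by listing it. Let $T_i(z)$ be the listing time. A component of total mass $q$ is used an expected $e^{2bR}q/Z(x)$ times. The release time is therefore

$$\tilde O(n^\sigma)\Big(n^{1-g+\sigma}+\sum_{i=1}^Ie^{-bi}\,|B(z,i)|\,T_i(z)\Big).\tag{8}$$

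Fix $i$, and write $\alpha=i/\ln n\le2\sqrt{\sigma/c}$ and $w=n^{100\sigma}$. We give a table of $\tilde O(n^{1+\sigma})$ words that makes the $i$th summand $\tilde O(n^{1-g+O(\sigma)})$ for every $z$. As $I=O(\log n)$, this proves the theorem.

**Small balls.** Suppose $|B(z,i)|\le w$. Use Lemma 3 with $\rho=i$, $s=n^\sigma$ and $t=\lfloor(1-g)/\alpha\rfloor-2\ge1$. It gives

$$T_i(z)=\tilde O\big(n^{1-\sigma(1-g)/\alpha+3\sigma}+n^{1-g+3\sigma}\big).$$

The summand is at most $n^{-b\alpha}wT_i(z)$. The bound follows from $g^2=4c\sigma$ and

$$b\alpha+\frac{\sigma(1-g)}\alpha\ge2\sqrt{b\sigma(1-g)}\ge g\cdot\frac bc(1-g)\ge g-O(\sigma).$$

**Large balls.** Among the columns with $|B(z,i)|>w$, choose a maximal set $N$ with pairwise distances greater than $2i$. Their balls of radius $i$ are disjoint, so $|N|\le m/w$. Assign every column within $3i$ of $N$ to a nearest point of $N$. Apply Lemma 3 to $N$ with $\rho=6i$, $s=w$ and $t=\lfloor1/(12\alpha)\rfloor-2$. All of this takes $O(m)$ words.

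A column $z$ with a large ball is assigned to some $z'\in N$ within distance $2i$. Every $j\in B(z,i)$ is within $3i$ of $z'$, so it is assigned to a point of $N\cap B(z',6i)$. We list that set and scan the columns assigned to it. These all lie in $B(z,11i)$.

For small $\sigma$ we have $t\ge1/(24\alpha)\ge\sqrt{c/\sigma}/48$, and hence $w^t\ge n^g$. Therefore

$$T_i(z)=\tilde O\big(n^{1-g}+n^{1/2+102\sigma}+\Gamma n^{11\alpha}\big)=\tilde O(n^{1-g}).$$

Since $e^{-bi}|B(z,i)|\le\Gamma$, the summand in (8) has the required bound. ∎

### A.6 Proof of Theorem 3

**Privacy.** Put $Z(x)=\sum_vY_ve^{-\beta d(x,v)}$. Every $x$ is either in $U_\ell$ or within $\rho\le R$ of $S$, so $Z\ge1$. For fixed $Y$, the nonzero terms and their sum are $\beta$-smooth, so the mechanism is $c$-private. The law of $Y$ does not depend on $x$, so averaging over $Y$ preserves privacy.

From now on $\Lambda\ge L$. The cells of Lemma 1(a) have diameter at most $\rho$ and satisfy

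$$\sum_Ce^{-d(x,C)}\le2e^\rho\quad\text{for all }x.\tag{9}$$

**Loss.** Let $C$ be any set of diameter at most $\rho$, and put $a_i=|C\cap U_i|$. If $S_i$ meets $C$, then $a_i=0$, so this happens for at most one $i$. Conditioned on the earlier rounds,

$$\mathbb E[p_ia_i]\le p_ia_{i-1}(1-p_i)^{a_{i-1}}\le\Pr[S_i\cap C\ne\emptyset].$$

Also $p_0a_0\le1$. Hence $\sum_{i=0}^\ell\mathbb E[p_ia_i]\le2$. It follows that $\mathbb E|S\cap C|=\sum_{i\ge1}\mathbb E[p_ia_{i-1}]\le2e^{2\rho}$ and that $\mathbb E\,a_\ell\le2/p$. So the expected total weight of $C$ is $e^{O(\rho)}$.

By (9) and $Z\ge1$, for any $t_0$ the loss is at most

$$t_0+e^{O(\rho)}\sup_{t>t_0}te^{-(\beta-1)t}.$$

This is $O(\rho)$ when $t_0$ is a large multiple of $\rho$. If $\Lambda>1/10$, then $\rho\le10\Lambda$ and we are done.

If $\Lambda\le1/10$, then $\rho=1$, and each class of Lemma 1(b) has expected weight $O(1)$. The loss at $x$ is then at most $4L+O(1)\sum_{C\not\ni x}d(x,C)e^{-d(x,C)}=O(L)$.

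**A typical outcome.** We first draw $P_1,\dots,P_\ell$, which takes time $\tilde O(n)$. With probability at least $1-n^{-3}$, all cells $C$ and all $1\le i\le j\le\ell$ satisfy

$$|P_i|=\tilde O(np_i),\qquad|C\cap U_{i-1}|=\tilde O(1/p_{i-1}),\qquad|P_j\cap C\cap U_{i-1}|=\tilde O(p_j/p_{i-1}).\tag{10}$$

The second bound is trivial for $U_0$. For later rounds it holds because, whenever $p_ia_{i-1}\ge10\ln n$, round $i$ empties the cell except with probability $n^{-10}$. The other two are Chernoff bounds, using $np_i>1$ and the independence of $P_j$ from $U_{i-1}$. The procedure below always takes time $\tilde O(n^3)$, so we may assume (10). In particular, $|S\cap C|=\tilde O(e^{2\rho})$ for every cell.

**Local computation.** We can compute $(S_1\cup\dots\cup S_i)\cap B(v,t)$ as follows. Put $t_j=t+(i-j)\rho$. For $j=1,\dots,i$, obtain $(S_1\cup\dots\cup S_j)\cap B(v,t_j)$ by comparing each point of $P_j\cap B(v,t_j)$ with the set from the previous step. This suffices because membership of a point of $P_j$ in $S_j$ depends only on earlier selected points within distance $\rho$.

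By (9), the set from the previous step meets at most $2e^{t_j+2\rho}$ cells, so it has $\tilde O(e^{t_j+4\rho})$ points. The total time is

$$\sum_{j\le i}\tilde O\big(np_je^{t_j+4\rho}\big)=\tilde O\big(np_ie^{t+4\rho}\big).\tag{11}$$

With $t=\rho$, this decides whether $v\in U_i$. To *test* whether $v\in U_j$, we run it for $i=1,2,\dots,j$ and stop at the first negative answer. The test takes time

$$\tilde O(ne^{5\rho})\sum_{i=1}^jp_i\,\mathbf 1[v\in U_{i-1}].\tag{12}$$

**The sampler.** Create two kinds of candidates.

- For each $j$ and each $v\in P_j$, a candidate with rate $e^{\beta R-\beta d(x,v)}$. It is *valid* if $v\in U_{j-1}$.
- For each $v\in\mathcal W$, a candidate with rate $e^{-\beta d(x,v)}$. It is *valid* if $v\in U_\ell$.

Give each candidate an independent exponential clock with its rate. Examine the candidates in order of their clocks, and return the point of the first valid one. The valid rates are exactly the terms of $Z(x)$, so the output has the required distribution. Creating and sorting the candidates takes time $\tilde O(n)$. Given the sets $P_i$, a candidate of rate $q$ is examined with probability at most $q/Z(x)$.

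By (10) and (12), testing all candidates of the first kind in a cell $C$ would take time $\tilde O(npe^{7\rho})$. Each is examined with probability at most $e^{\beta R}e^{-d(x,C)}$. By (9), their total expected cost is $\tilde O(npe^{\beta R+8\rho})=\tilde O(n)$.

For the second kind, first compute $d_0=\min\{d(x,S),R\}$. By (11), this takes time $\tilde O(npe^{R+4\rho})=\tilde O(n)$. Note that $Z(x)\ge e^{\beta(R-d_0)}\ge1$. A candidate with $d(x,v)<d_0-\rho$ has $d(v,S)>\rho$, so it is valid and needs no test. Any other candidate is examined with probability at most

$$\min\{e^{-\beta d(x,v)},\,e^{-\beta(R-\rho)}\}\le e^{-d(x,v)}e^{-(\beta-1)(R-\rho)}=e^{-d(x,v)}e^{-8\rho}.$$

By (10) and (12), testing all candidates of the second kind in a cell would take time $\tilde O(ne^{7\rho})$. By (9), their total expected cost is also $\tilde O(n)$. ∎

### A.7 Proof of Lemma 4

Let $G$ contain each edge independently with probability $p=D/(2v)$. By Chernoff bounds, $G$ is good with probability at least $1/2$. Replace the advice by a random guess. The resulting algorithm has no advice, and with probability at least $2^{-vD/(32h)-4}$ the graph is good and at least $vD/16$ of its edges are queried.

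Strengthen the oracle as follows. For each pair of vertices, order the potential paths of length less than $h$ between them by length, breaking ties in a fixed way. The oracle reveals the first path that is present in $G$, or reports that there is none. This determines $\min\{d_G,h\}$ and reveals every queried edge. Stop if the revealed edges ever have a vertex of degree above $D$, which never happens on a good graph.

Call a query *productive* if it reveals a new edge. Success requires at least $k=\lceil vD/(16h)\rceil$ productive queries.

Fix the algorithm's coins and condition on the transcript so far, with revealed edge set $E_0$. The transcript says that $E_0\subseteq G$ and that certain paths are absent. The latter is a decreasing event in the remaining independent edges. The next query can be productive only if $G$ has a path of length less than $h$ between the queried vertices that uses an edge outside $E_0$. This is an increasing event. Harris's inequality [Harris, 1960] states that under a product measure, conditioning on a decreasing event cannot raise the probability of an increasing one. So it suffices to condition on $E_0\subseteq G$.

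Give the edges of $E_0$ weight 1 and all other pairs weight $p$. The probability of a path is then the product of its weights. Fix the length of the path and the position of one new edge, in at most $h^2$ ways, and sum over paths by walking from both ends toward that edge. Each of the at most $h-2$ other steps contributes a factor of at most $D+vp\le2D$. So each query is productive with conditional probability at most

$$\pi=h^2(2D)^{h-2}p.$$

The probability of at least $k$ productive queries is therefore at most $\binom Qk\pi^k\le(eQ\pi/k)^k$. If $Q\le k/(2e\pi)$, this is at most $2^{-k}$, which for large $v$ is below the success probability found above. Hence $Q>k/(2e\pi)=\Omega(v^2/D^{h-2})$. ∎

### A.8 Proof of Theorem 4

Put $\epsilon_0=\epsilon/c$ and $D=\lceil64hr\rceil$, with $h=2$ in part (a). We may assume $D\le n/2$: in (a) the claim is otherwise trivial, and in (b) this holds for large $n$.

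Each hard space is built from a good graph $G$ on a vertex set $V\subseteq\mathcal W$ of size $v\ge n/2$. The space is divided into classes that do not depend on $G$, and each class has a *center*. All nonzero distances are at least 1, and $e^{\epsilon_0}\ge2$.

**The benchmark.** On input $x$, return the center of each class $C\not\ni x$ with probability $e^{-\epsilon_0d(x,C)}$. With the remaining probability, return the center of the class of $x$.

This mechanism is $\epsilon_0$-private provided that the remaining probability is always at least $1/2$. To see this, consider the probability of returning the center of $C$. Outside $C$ it is $\epsilon_0$-smooth and at most $1/2$. Inside $C$ it lies in $[1/2,1]$, so it varies by a factor of at most $2\le e^{\epsilon_0}$. For $x\in C$ and $x'\notin C$, the ratio of its values lies between 1 and $e^{\epsilon_0d(x,x')}$.

**The reduction.** Suppose that each class has at most $s$ vertices of $V$. Suppose also that for every edge $xu$, the given mechanism on input $x$ returns a point in the class of $u$ with probability at least $q$.

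Use the table as advice; it has at most $nr\le vD/(32h)$ bits. Run the release algorithm $N=\lceil3/q\rceil$ times on each $x\in V$. After each run, query $x$ against all vertices in the class of the output. In both constructions below, a distance query can be answered with at most one query to $\min\{d_G,h\}$.

Each edge is missed with probability at most $e^{-3}$. By Markov's inequality, at least half of the edges are queried with probability at least $9/10$. Stopping after $2vN(T+s)$ queries loses at most $1/2$ in probability. Lemma 4 now gives

$$T+s=\Omega(qn/D^{h-2}).\tag{13}$$

**Part (a).** Fix $\gamma$ with $K<\gamma<2/c$, and fix $\lambda\ge4$ with $K(1+2/\lambda)<\gamma$. Let $m=\lfloor\min\{D^{2/\gamma},n/2\}\rfloor$ and $v=n-m$. Split $V$ as evenly as possible into $m$ classes and add a new center to each. We may take $s=n/m$.

A vertex is at distance 1 from its center. Adjacent vertices are at distance $\gamma$. All other pairs are at distance 2. This is a metric because all nonzero distances lie in $[1,2]$. Choose $\epsilon_0$ so that $e^{\gamma\epsilon_0}=\lambda D$.

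The benchmark leaves the class of its input with probability at most

$$De^{-\gamma\epsilon_0}+me^{-2\epsilon_0}\le2/\lambda\le1/2.$$

So $\mathrm{OPT}(\epsilon_0)\le1+2/\lambda$. Every point outside the class of $u$ is at distance at least $\gamma$ from $u$. On input $u$, the given mechanism therefore stays in that class with probability at least $1-K(1+2/\lambda)/\gamma=\Omega(1)$. By privacy, we may take $q=\Omega(e^{-\gamma\epsilon})=\Omega(D^{-c})$.

Now (13) gives $T+n/m=\Omega(n/D^c)$. Since $2/\gamma>c$ and $D\ge\ln n$, we have $n/m=o(n/D^c)+O(1)$. Hence $T+1=\Omega(n/r^c)$.

**Part (b).** Let $\mathcal W=V$ with singleton classes, so that $s=1$, and let $d=\min\{d_G,h\}$. Put $\Delta=\max\{D,n^{1/h}\}=O(n^{1/h})$ and $e^{\epsilon_0}=16K\Delta$.

At most $\Delta^i$ points lie at distance $i$ from any point. The loss of the benchmark, and also its probability of moving the input, are thus at most

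$$\sum_{i\ge1}i(16K)^{-i}\le\frac1{8K}.$$

The given mechanism therefore has loss at most $1/8$, and it returns its input with probability at least $7/8$. By privacy, we may take $q=\frac78e^{-\epsilon}=\Omega(n^{-c/h})$. Then (13) gives $T+1=\Omega(n^{1-c/h}/r^{h-2})$. ∎
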